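# How Faint a Signal Can an Equitable Statistic Measure? The Detection Limit for an Unknown Relationship with Unknown Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Li (2013) call a dependence measure robust-equitable if it equals the proportion $p$ of a deterministic relationship hidden in uniform noise. They also ask for invariance under monotone transformations, which restricts a statistic to the ranks. We find the smallest $p$ that a rank statistic can detect from $n$ observations when the relationship is unknown and consists of finitely many arcs of smoothness $\alpha>1$. Up to constant factors it is $n^{-\alpha/(1+\alpha)}$ for $\alpha\le2$ and $n^{-(3\alpha-2)/(4\alpha-2)}$ for $\alpha\ge2$. Thus unknown marginals cost only a constant factor below two derivatives, and a power of $n$ above two. A single rank statistic, which does not use $\alpha$, estimates $p$ with vanishing relative error whenever $p$ is of larger order than this limit. For curves in three or more dimensions, unknown marginals do not change the exponent.

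## 1. INTRODUCTION

A dependence measure used in data exploration has to find relationships whose form is not known in advance. Reshef et al. (2011) asked that such a measure be equitable, treating all forms alike, and Kinney and Atwal (2014) gave this request a mathematical formulation. Ding and Li (2013) proposed a different formulation through the copula
$$C=pC_s+(1-p)\Pi. \tag{1}$$
Here $C_s$ is a singular copula describing a deterministic relationship, and $\Pi$ is the independence copula. A measure is robust-equitable if it equals $p$ on (1). Their copula correlation $Ccor$ has this property; see also Ding, Dy, Li and Chang (2017).

This definition concerns a parameter. We ask how small $p$ can be before no statistic can tell it from zero. Equitability imposes two handicaps: the statistic may use neither the form of the relationship nor the scales of the variables.

The first handicap has been studied as filament detection. Arias-Castro, Donoho and Huo (2006) take a background that is known to be uniform on the square. For an unknown curve of smoothness $1<\alpha\le2$, they find that the critical number of points on the curve is of order $n^{1/(1+\alpha)}$. Arias-Castro, Efros and Levi (2010) treat higher smoothness and dimension.

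The second handicap has been studied for known forms. In the scan problems of Arias-Castro, Castro, Tánczos and Wang (2018), ranks lose only a constant factor. Arias-Castro, Huang and Verzelen (2020) consider a sparse Gaussian component concentrated near the diagonal. Their rank test attains the known-marginal detection boundary when $p=n^{-\beta}$ with $\beta<3/4$.

We determine the limit under both handicaps together. For $\alpha>2$ it has a new exponent: the critical number of signal points is $n^{\alpha/(4\alpha-2)}$. For example, a relationship with three derivatives needs $n^{1/4}$ points when the marginals are known and $n^{3/10}$ points when they are not. The upper and lower bounds for rank statistics match for every $\alpha>1$, with no logarithmic gap.

Section 2 defines the model. Section 3 states the lower bound, the estimator that attains it, and the multivariate extension. Section 4 contains the proofs, and Section 5 is a discussion.

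## 2. RANK STATISTICS AND HIDDEN RELATIONSHIPS

### 2.1 Weak-equitability and Rank Statistics

Let $(X_i,Y_i)$, $1\le i\le n$, be independent observations with continuous marginals and copula (1). Put $U_i=F_X(X_i)$ and $V_i=F_Y(Y_i)$. Each observation is a *signal point* drawn from $C_s$ with probability $p$, and otherwise a *noise point* drawn from $\Pi$. We write $P_{p,C_s}$ for the law of the sample and $P_0$ for its law when $p=0$.

Weak-equitability, in the sense of Ding and Li (2013), is invariance under strictly monotone continuous transformations. A statistic with this invariance in both variables is a function of the ranks $R_i$ of $X_i$ and $R'_i$ of $Y_i$. We call $(R_i/n,R_i'/n)$ the *rank point* of observation $i$. For comparison we also consider *oracle* statistics, which may use the $(U_i,V_i)$.

### 2.2 Smooth Deterministic Relationships

Throughout, $\alpha>1$, $L\ge1$ and $J\ge2$.

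**Definition 1.** Let $s=\lceil\alpha\rceil$. A function $f:\mathbb R\to\mathbb R$ belongs to $\mathcal H(\alpha,L)$ if $|f^{(i)}|\le L$ for $1\le i\le s-1$ and
$$|f^{(s-1)}(x)-f^{(s-1)}(y)|\le L|x-y|^{\alpha-s+1}\quad\text{for all }x,y.$$
An *arc* is a graph $v=f(u)$ or $u=f(v)$ of such a function. The class $\mathfrak S=\mathfrak S(\alpha,L,J)$ consists of the copulas concentrated on a union of $J$ arcs.

Several arcs must be allowed, because a copula on the graph of one smooth function is a diagonal. The six relationships in the equitability study of Ding and Li have copulas concentrated on at most four lines. They belong to $\mathfrak S(\alpha,4,4)$ for every $\alpha$.

When $C_s\in\mathfrak S$, the copula correlation of (1) equals $p$, as does every robust-equitable measure. Our results therefore apply to all of these measures.

## 3. THE SMALLEST MEASURABLE PROPORTION

Define
$$p_n^\circ=n^{-\alpha/(1+\alpha)},\qquad 
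p_n=\begin{cases}n^{-\alpha/(1+\alpha)},&1<\alpha\le2,\\[2pt] n^{-(3\alpha-2)/(4\alpha-2)},&\alpha\ge2.\end{cases}$$

The following heuristic explains these rates. Over a stretch of length $\ell$, the curve departs from a polynomial by $\ell^\alpha$. A strip of that width holds about $n\ell^\alpha$ noise points, and there are $e^{O(1/\ell)}$ strips to try. The largest chance excess in a strip is therefore about $\sqrt{n\ell^{\alpha-1}}+1/\ell$. An oracle minimizes this at $\ell=n^{-1/(1+\alpha)}$.

Ranking adds a Brownian displacement of size $\sqrt{\ell/n}$ over each stretch. It exceeds the width of the strip once $\ell<n^{-1/(2\alpha-1)}$. This obstructs the oracle's choice exactly when $\alpha>2$.

### 3.1 Proportions Below The Limit Are Not Detectable

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ such that the following hold for all large $n$.*

*(a) If $p\le cp_n$, then every rank test $\phi$ satisfies*
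$$\inf_{C_s\in\mathfrak S}E_{p,C_s}\phi\le E_0\phi+\varepsilon. \tag{2}$$
*This remains true if the marginal distribution of $Y$ is known.*

*(b) If $\alpha$ is not an integer and $p\le cp^\circ_n$, then every oracle test satisfies (2).*

Part (a) is the main statement. The exponent in (b) is that of the filament detection literature. We prove (b) here because our signals must be copulas, sampled independently.

The proof uses only relationships in which $V$ is a unimodal function of $U$. We perturb such a function at many scales at once. For $\alpha\ge2$, the perturbation hides the signal at coarse scales and the ranking hides it at fine scales. The details are in Section 4.1.

### 3.2 A Rank Estimator That Attains The Limit

The estimator looks for a thin region that contains too many rank points. Each region is penalized by the length of its description, as in Barron and Cover (1991). Piecewise polynomial scans were used by Arias-Castro, Efros and Levi (2010).

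A *tube* $\tau$ is specified by positive integers $s,m,r,b$, integers $z_0,\dots,z_{m+s-1}$, and an orientation. For $x\in[j/m,(j+1)/m)$ with $0\le j\le m$, let $P(x)$ be the polynomial of degree less than $s$ that takes the value $z_i/r$ at $i/m$ for $j\le i\le j+s-1$. The tube is
$$\{(x,y)\in[0,1]^2:|y-P(x)|\le b/r\},$$
or its mirror image in the diagonal.

Put $\Lambda(t)=2\log(2+2|t|)$. Let $\nabla$ be the backward difference, with $z_j=0$ for $j<0$, and define
$$H(\tau)=\Lambda(s)+\Lambda(m)+\Lambda(r)+\Lambda(b)+\sum_{j=0}^{m+s-1}\Lambda(\nabla^sz_j).$$
The differences determine $z$. Also $\sum_{t\in\mathbb Z}e^{-\Lambda(t)}<1$ and $\sum_{t\ge1}e^{-\Lambda(t)}<1/4$. Hence $\sum_\tau e^{-H(\tau)}\le1/2$.

A *region* $T$ is a nonempty finite list of tubes, identified with their union. Setting $H(T)=\log n+\sum_{\tau\text{ in }T}H(\tau)$ gives
$$\sum_Te^{-H(T)}\le1/n. \tag{3}$$
Let $N(T)$ be the number of rank points in $T$. Let $\mu(T)$ be $1/n$ times the number of points of the grid $\{1/n,\dots,1\}^2$ in $T$. The estimator is
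$$\hat p=\frac1n\ \max_{T:\ \mu(T)\le n/\log n}\Big[N(T)-\mu(T)-2\sqrt{\mu(T)H(T)}-3H(T)\Big]_+. \tag{4}$$
Only finitely many regions can give a positive value. The oracle version $\hat p^\circ$ counts the points $(U_i,V_i)$ and takes $\mu(T)=n\cdot\mathrm{area}(T)$.

**Theorem 2.** *We have $P_0(\hat p=0)\ge1-2/n$. For all $\alpha,L,J$ and $\varepsilon>0$ there is $B<\infty$ such that, for all large $n$,*
$$\sup_{0\le p\le1}\ \sup_{C_s\in\mathfrak S}P_{p,C_s}\big(|\hat p-p|>\varepsilon p+Bp_n\big)\le\varepsilon. \tag{5}$$
*The same statements hold for $\hat p^\circ$ with $p_n^\circ$ in place of $p_n$.*

In particular $\hat p/Ccor\to1$ in probability, uniformly over $\mathfrak S$, whenever $p/p_n\to\infty$. The test that rejects when $\hat p>0$ is then consistent. By Theorem 1, every rank test is asymptotically powerless in the worst case when $p/p_n\to0$.

For $\alpha>2$ the oracle succeeds at proportions smaller by the factor
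$$p_n/p_n^\circ=n^{(\alpha-1)(\alpha-2)/\{(\alpha+1)(4\alpha-2)\}}.$$
For $\alpha<2$ it gains at most a constant factor.

### 3.3 Multivariate Extensions

Consider (1) for $d\ge3$ variables, where $\Pi$ is the $d$-dimensional independence copula. An arc is now a curve along which $d-1$ coordinates are $\mathcal H(\alpha,L)$ functions of the remaining one. Let $\mathfrak S_d$ be the class of copulas concentrated on $J\ge2^{d-1}$ arcs, and put
$$p_{n,d}=n^{-(d-1)\alpha/\{1+(d-1)\alpha\}}.$$

**Theorem 3.** *Let $d\ge3$. If $\alpha$ is not an integer, Theorem 1(b) holds over $\mathfrak S_d$ with $p_{n,d}$ in place of $p_n^\circ$. There is a rank statistic, not depending on $\alpha,L,J$, that vanishes with $P_0$-probability at least $1-1/n$ and satisfies (5) over $\mathfrak S_d$ and $p\le1/2$, with $p_{n,d}$ in place of $p_n$.*

For curves, then, the polynomial cost of unknown marginals occurs only in the bivariate case.

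## 4. PROOFS

The letter $K$ denotes positive constants that depend only on $\alpha,L,J,d$ and may change from line to line. We write $a\lesssim b$ for $a\le Kb$, and $[n]=\{1,\dots,n\}$.

### 4.1 Proof of Theorem 1

We put a prior on $\mathfrak S$ and show that the resulting law of the data is within $\varepsilon$ of the null law in total variation. This implies (2).

**An overlap inequality.** The case $\gamma=1$ of the next lemma is a version of the second moment bound used by Arias-Castro, Candès, Helgason and Zeitouni (2008) and by Miller and Peres (2012). Conditioning on the planted configuration and taking fractional moments are ideas from the study of polymers (Birkner, 2004; Derrida, Giacomin, Lacoin and Toninelli, 2009).

**Lemma 1.** *Let $W=(W_1,\dots,W_n)$ have law $Q$, and let $A\subset[n]$ be a random set. Suppose that, given $(A,W_A)$, the other $W_i$ are independent with law $\nu$. Suppose that for each $S\subset[n]$ the measure $\Pr(S\subset A,\,W_S\in\cdot)$ has a density $\lambda_S$ with respect to $\nu^S$. Then for $0<\gamma\le1$,*
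$$\mathrm{KL}(Q\,\|\,\nu^n)\le\frac1\gamma\sum_{S\ne\emptyset}\int\lambda_S^{1+\gamma}\,d\nu^S.$$

*Proof.* Let $\rho_T$ be the density of $\Pr(A=T,\,W_T\in\cdot)$. For $S\subset T$, let $\rho_{T,S}$ be its marginal on the coordinates in $S$. Then $\sum_{T\supset S}\rho_{T,S}=\lambda_S$, and $\lambda_\emptyset=1$.

The likelihood ratio is $\mathcal L(w)=\sum_T\rho_T(w_T)$. Integrating out the coordinates outside $A$ gives
$$E[\mathcal L(W)\mid A,W_A]=\sum_T\rho_{T,T\cap A}(W_{T\cap A})\le\sum_{S\subset A}\lambda_S(W_S).$$
The function $x^\gamma$ is concave and subadditive, so
$$E\mathcal L(W)^\gamma\le E\sum_{S\subset A}\lambda_S(W_S)^\gamma=1+\sum_{S\neq\emptyset}\int\lambda_S^{1+\gamma}\,d\nu^S.$$
Finally, $E\log\mathcal L(W)\le\gamma^{-1}\log E\mathcal L(W)^\gamma$. ∎

**A family of copulas.** Let $h(0)=0$ and $|h'|\le1/4$, and put
$$f_-(v)=v/2+h(v),\qquad f_+(v)=1-v/2+h(v).$$
Take $V$ uniform. Given $V=v$, let $U=f_-(v)$ with probability $1/2+h'(v)$, and $U=f_+(v)$ otherwise.

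The function $f_-$ increases from $0$ to $1/2+h(1)$, and $f_+$ decreases from $1$ to the same value. Each branch is chosen with probability equal to the absolute value of its slope, so $U$ is uniform. Call the resulting copula $C_h$. Under it, $V$ is a unimodal function of $U$. It belongs to $\mathfrak S$ whenever $h\in\mathcal H(\alpha,1/4)$.

Fix a smooth function $\psi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $j\ge1$ and $2\le l\le2^j$, put $\psi_{jl}(v)=\psi(2^jv-l)$. These bumps vanish at $0$, and at most four of each level overlap.

Given $0\le t'<t\le1$, choose $j$ and $l$ by
$$(t-t')/4<2^{-j}\le(t-t')/2,\qquad l=\lceil2^jt\rceil. \tag{6}$$
Then $\psi_{jl}$ vanishes on $[0,t']$ and equals $1$ at $t$. We call it *the bump of $(t',t)$*. These bumps give a form of local nondeterminism in the sense of Berman (1973).

Below, all coefficients $\theta$ are independent and uniform on $[-1,1]$, and $\kappa>0$ is a small constant depending on $\alpha$. Given $q$ distinct values of $V$, we order them as $0=v_0<v_1<\dots<v_q$ and write $g_i=v_i-v_{i-1}$ for the gaps.

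#### Part (a) for $\alpha\ge2$

*Step 1: the prior.* Let $\ell=n^{-1/(2\alpha-1)}$, so that $\sqrt{\ell/n}=\ell^\alpha$ and $np_n=\ell^{-\alpha/2}$. Take
$$h=\kappa\sum_{j:\,2^{-j}>\ell/4}\ell^{\alpha/3}2^{-2\alpha j/3}\sum_l\theta_{jl}\psi_{jl}.$$
Level $j$ contributes at most $K\kappa(2^j\ell)^{\alpha/3}$ to each of the bounds in Definition 1. This series is geometric, so $h\in\mathcal H(\alpha,1/4)$ for small $\kappa$. Since $2\alpha/3>1$, we also have $\|h'\|_\infty\lesssim\ell^{\alpha/3}$.

*Step 2: two modifications.* First, let each signal point choose its branch by a fair coin. For each $h$, the Kullback–Leibler divergence from the original sample to the modified one is at most
$$4np\|h'\|_\infty^2\lesssim\ell^{\alpha/6}\to0.$$
Second, condition on the event $\mathcal E$ that there are at most $n/2$ signal points. Its probability tends to one. Together these modifications change the law of the data by $o(1)$ in total variation.

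Let $W_a$ be the value of $V$ for the observation whose $X$-rank is $a$. By exchangeability, the data $(R_i,V_i)_{i\le n}$ amount to $W$ together with an independent uniform labelling. It therefore suffices to consider tests based on $W$.

Under $P_0$ the $W_a$ are independent and uniform. Under the modified alternative, Lemma 1 applies with $A$ the set of $X$-ranks of the signal points.

*Step 3: a bound on $\lambda_S$.* Define the increasing function
$$\sigma(g)=\begin{cases}\sqrt{g/n},&g\le\ell,\\ \ell^{\alpha/3}g^{2\alpha/3},&g\ge\ell.\end{cases}$$
We claim that for $|S|=q\ge1$,
$$\lambda_S(w)\le B_q(w):=(Kp)^q(1-v_q)^{-1/2}\prod_{i=1}^q\sigma(g_i)^{-1}, \tag{7}$$
where $v_1<\dots<v_q$ are the ordered coordinates of $w$.

There are at most $n^q$ ways to choose the observations that occupy the ranks in $S$. They are all signal points with probability $p^q$, and their $V$-values are then independent and uniform. Call these observations *marked*. It remains to bound the probability that $\mathcal E$ occurs and the marked points have the prescribed $X$-ranks.

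Condition on which observations are signal points, and on the $V$-values and branches of all signal points. On $\mathcal E$ there are $n_0\ge n/2$ noise points. Because the coins are fair, $h$ still has its prior law.

The order of the signal points along the $X$-axis is now determined, whatever $h$ is. The left branch comes first, by increasing $V$, and the right branch follows, by decreasing $V$. Prescribing the ranks of the marked points thus prescribes the numbers of noise points in the $q+1$ intervals into which the marked points cut the $U$-axis. These numbers do not depend on $h$.

To the marked point with value $v_i$, assign the interval between it and the preceding marked point on its branch, in the order of $V$. If there is none, use the endpoint $f_\pm(0)$. This interval has length
$$\Delta_i=(v_i-v_{i'})/2\pm\{h(v_i)-h(v_{i'})\}\ge g_i/4$$
for some $0\le i'<i$. Write $n_i$ for its prescribed count. The one remaining interval contains $[f_-(v_q),f_+(v_q)]$, so its length is at least $1-v_q$.

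Let $\pi(\lambda;k)=e^{-\lambda}\lambda^k/k!$. We use the elementary facts
$$\pi(\lambda;k)\le\lambda^{-1/2},\qquad\pi(n_0;n_0)\ge e^{-1}n_0^{-1/2},\qquad\int_0^\infty\pi(\lambda;k)\,d\lambda=1.$$
Given $h$, the probability of the prescribed counts is multinomial. It equals a product of $q+1$ Poisson probabilities divided by $\pi(n_0;n_0)$, and so it is at most
$$e\,(1-v_q)^{-1/2}\prod_{i=1}^q\pi(n_0\Delta_i;n_i).$$

We average this over $h$, removing the factors in the order $i=q,q-1,\dots,1$.

- If $g_i<\ell$, the $i$th factor is at most $(n_0g_i/4)^{-1/2}\le K/\{n\sigma(g_i)\}$.
- If $g_i\ge\ell$, the bump of $(v_{i-1},v_i)$ occurs in $h$. Its coefficient $\theta$ does not affect $\Delta_1,\dots,\Delta_{i-1}$. The length $\Delta_i$ is affine in $\theta$, with absolute slope at least $\sigma(g_i)/K$. Averaging over $\theta$ alone bounds the $i$th factor by $K/\{n\sigma(g_i)\}$.

Multiplying these bounds by $n^qp^q/\Pr(\mathcal E)$ proves (7).

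*Step 4: summation.* Put $I=\int_0^1dg/\sigma(g)$. Since $2\alpha/3>1$,
$$I\lesssim\sqrt{n\ell}+\ell^{1-\alpha}=2\ell^{1-\alpha}.$$
The function $B_q$ is symmetric, and the signal $V$-values are independent and uniform before we condition on $\mathcal E$. With $g_{q+1}=1-v_q$, it follows that
$$\sum_{|S|=q}\int\lambda_S^2\le\sum_{|S|=q}\int B_q\lambda_S\le2\binom nqp^q\int_{[0,1]^q}B_q
\le(Knp^2)^q\int_{g_1+\dots+g_{q+1}=1}g_{q+1}^{-1/2}\prod_{i=1}^q\sigma(g_i)^{-1}.$$

Split the last integral according to which gap is largest. That gap is at least $1/(q+1)$. We bound its factor and integrate over the other $q$ gaps.

- If the largest gap is $g_{q+1}$, the contribution is at most $\sqrt{q+1}\,I^q$.
- If it is $g_i$ with $i\le q$, then $1/\sigma(g_i)\le(q+1)I$ by monotonicity. The contribution is at most $2(q+1)I^q$.

The integral is therefore at most $(KI)^q$. Since $np^2\ell^{1-\alpha}=(p/p_n)^2$, Lemma 1 with $\gamma=1$ bounds the divergence by $\sum_{q\ge1}(Kc^2)^q$. Pinsker's inequality and Step 2 finish the proof when $c$ is small.

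#### Part (b), which implies part (a) for $\alpha<2$

*Step 1: the prior.* Put $\psi^*_{jl}(v)=(2^jv-l)\psi_{jl}(v)$ and take
$$h(v)=\kappa\Big[\theta_0v+\sum_{j\ge1}2^{-j\alpha}\sum_l\big\{\theta_{jl}\psi_{jl}(v)+\theta^*_{jl}\psi^*_{jl}(v)\big\}\Big].$$
The differentiated series converge up to order $s-1$. Because $\alpha$ is not an integer, $a=\alpha-s+1$ lies in $(0,1)$, and
$$\sum_j2^{-ja}\min(1,2^j|x-y|)\lesssim|x-y|^a.$$
Hence $h\in\mathcal H(\alpha,1/4)$ for small $\kappa$. We call the functions that multiply the coefficients $\theta$ in $h$ its *building blocks*.

*Step 2: a density bound.* Set $g_0=1$ and $\sigma_i=g_i\max(g_{i-1},g_i)^{\alpha-1}$. We claim that the vector $(h(v_1),\dots,h(v_q))$ has a density bounded by
$$K^q\prod_{i=1}^q\sigma_i^{-1}. \tag{8}$$
For each $i$ we construct a function $\varphi_i$ that vanishes at $v_1,\dots,v_{i-1}$ and has $\varphi_i(v_i)\ge\sigma_i/K$. It is a combination of at most two building blocks, with coefficients in $[-1,1]$.

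- For $i=1$, take $\varphi_1(v)=\kappa v$.
- For $i\ge2$ and $g_i>g_{i-1}/4$, take $\varphi_i=\kappa2^{-j\alpha}\psi_{jl}$, where $\psi_{jl}$ is the bump of $(v_{i-1},v_i)$.
- For $i\ge2$ and $g_i\le g_{i-1}/4$, let $\psi_{jl}$ be the bump of $(v_{i-2},v_{i-1})$. By (6), it also equals $1$ at $v_i$. Take
$$\varphi_i(v)=\kappa2^{-j\alpha}\big\{\psi_{jl}^*(v)-(2^jv_{i-1}-l)\psi_{jl}(v)\big\}=\kappa2^{-j(\alpha-1)}(v-v_{i-1})\psi_{jl}(v).$$

The matrix $(\varphi_i(v_{i'}))$ is triangular, with determinant at least $K^{-q}\prod\sigma_i$. By multilinearity, this determinant is a combination of at most $2^q$ determinants formed from building blocks, with coefficients in $[-1,1]$. One of them has absolute value at least $(2K)^{-q}\prod\sigma_i$, and its $q$ building blocks are necessarily distinct.

Condition on all coefficients except those of these $q$ building blocks. The vector $(h(v_i))_{i\le q}$ is then uniform on a parallelepiped of volume at least $K^{-q}\prod\sigma_i$. This proves (8).

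*Step 3: summation.* Apply Lemma 1 to $W_i=(U_i,V_i)$, with $A$ the set of signal indices. Sum over the $2^q$ choices of branches, and bound their probabilities by one. Then (8) gives $\lambda_S\le(Kp)^q\prod\sigma_i^{-1}$ for $|S|=q$. With $\gamma=1/\alpha$,
$$\sum_{|S|=q}\int\lambda_S^{1+\gamma}\le(Knp^{1+\gamma})^q\int_{(0,1]^q}\prod_{i=1}^q\sigma_i^{-1/\alpha}\,dg_1\cdots dg_q. \tag{9}$$

Substitute $g_i=e^{-t_i}$, with $t_0=0$, and put $\beta=1-1/\alpha>0$. Then
$$\sigma_i^{-1/\alpha}=g_i^{-1}\exp\{-\beta(t_i-t_{i-1})_+\}.$$
The increments $t_i-t_{i-1}$ add up to $t_q\ge0$, so
$$\sum_i(t_i-t_{i-1})_+\ge\tfrac12\sum_i|t_i-t_{i-1}|.$$
The integral in (9) is consequently at most $\big(\int_{\mathbb R}e^{-\beta|t|/2}dt\big)^q=(4/\beta)^q$.

Since $np^{1+1/\alpha}=(p/p_n^\circ)^{1+1/\alpha}$, the divergence is at most $\alpha\sum_{q\ge1}(Kc^{1+1/\alpha})^q$. Pinsker's inequality completes the proof. ∎

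### 4.2 Proof of Theorem 2

We use the following inequality of Chatterjee (2007, Proposition 1.1). If $a_{ij}\in[0,1]$, $\varpi$ is a uniform random permutation and $Z=\sum_ia_{i\varpi(i)}$, then
$$\Pr(|Z-EZ|\ge t)\le2\exp\{-t^2/(4EZ+2t)\}.$$
In particular, with probability at least $1-2e^{-H}$,
$$|Z-EZ|\le2\sqrt{H\,EZ}+2H. \tag{10}$$

**Counting the noise points.** Let $k$ be the number of signal points and put $\delta=k/\sqrt{\log n}$. Split $N(T)=N_1(T)+N_0(T)$ into signal and noise counts. We consider only regions with $\mu=\mu(T)\le n/\log n$, and write $H=H(T)$.

Given the rank points of the signal, the noise points form a uniform matching of the unused $X$-ranks with the unused $Y$-ranks. Let $\mu_0$ be the conditional mean of $N_0(T)$. Then $(n-k)\mu_0\le n\mu$ and $\mu_0\le n-k$. These give $\mu_0\le n/\sqrt{\log n}$ and
$$\mu_0-\mu\le\mu_0k/n\le\delta.$$
By (3) and (10), with probability at least $1-2/n$, every such $T$ satisfies
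$$|N_0(T)-\mu_0|\le2\sqrt{\mu H}+3H+\delta. \tag{11}$$
On this event,
$$n\hat p\le k+2\delta. \tag{12}$$
Taking $k=0$ proves the first assertion of the theorem.

For a bound in the other direction, let $D_1$ be $1/n$ times the number of grid points of $T$ whose $X$-rank is used by a signal point. Define $D_2$ in the same way for $Y$. Then $\mu_0\ge\mu-D_1-D_2$.

Signal and noise have the same marginals. Hence, given $k$, the $X$-ranks of the signal form a uniform $k$-subset of $[n]$, and so do its $Y$-ranks. Each $D_i$ is therefore a permutation sum with mean $k\mu/n\le\delta$. By (10), $D_i\le2\delta+3H$ except with probability $2e^{-H}$.

Combine this with (3) and (11). With probability at least $1-6/n$, simultaneously for all such $T$,
$$n\hat p\ge N_1(T)-5\delta-4\sqrt{\mu(T)H(T)}-12H(T). \tag{13}$$
Because (13) is simultaneous, we may apply it to a region that depends on the data.

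**Covering the signal points.**

**Lemma 2.** *Let the sample come from any bivariate copula. Let the graph of $f\in\mathcal H(\alpha,L)$ meet the unit square. Let $m=m_n\to\infty$ satisfy $m^{1+\alpha}\le n$ and $m^{2\alpha-1}\le n$, and let $b$ be a positive integer. There is a data-dependent tube $\tau$, with parameters $s=\lceil\alpha\rceil$, $m$, $r=\lceil m^\alpha\rceil$ and $b$, such that $EH(\tau)\lesssim m+\log b$ and, for every $i$,*
$$\Pr\{\text{rank point }i\text{ is outside }\tau\mid(U_i,V_i)=(u,f(u))\}\lesssim1/b+m/\sqrt n.$$

*Proof.* Let $F_n$ and $G_n$ be the empirical distribution functions of the $U_i$ and the $V_i$. Put $\xi(t)=F_n(t)-t$ and $\eta(t)=G_n(t)-t$ on $[0,1]$, and set both to zero elsewhere. Define
$$\zeta(t)=\eta(f(t))-f(t+\xi(t))+f(t).$$
An observation at $(u,f(u))$ has rank point $(x,y)$ with
$$x=u+\xi(u),\qquad y=f(x)+\zeta(u).$$

The derivative $f'$ is bounded by $L$ and is Hölder of order $\min(\alpha-1,1)$ with constant $L$. Therefore
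$$|\zeta(t)-\zeta(t')|\le|\eta(f(t))-\eta(f(t'))|+L|\xi(t)-\xi(t')|+L|\xi(t)|\,|t-t'|^{\min(\alpha-1,1)}.$$
Binomial variances give $E|\xi(t)-\xi(t')|\le\sqrt{|t-t'|/n}$ and $E|\xi(t)|\le n^{-1/2}$, and likewise for $\eta$. Conditioning on one observation adds at most $2/n$ to these bounds. So for $|t-t'|\le(s+1)/m$, with or without this conditioning,
$$E|\zeta(t)-\zeta(t')|\lesssim(mn)^{-1/2}+n^{-1/2}m^{-\min(\alpha-1,1)}+n^{-1}\lesssim m^{-\alpha}. \tag{14}$$
The last step uses $m^{2\alpha-1}\le n$ and $m^2\le n$.

Let $z_j$ be the integer nearest to $r\{f(j/m)+\zeta(j/m)\}$. By Taylor's theorem, the $s$th differences of $f(j/m)$ are $O(m^{-\alpha})$. Together with (14), this gives $E|\nabla^sz_j|\lesssim1$ for $j\ge s$. For $j<s$ we have $|\nabla^sz_j|\lesssim r$. Hence $EH(\tau)\lesssim m+\log b$.

Now condition on the observation $(u,f(u))$. Except with probability $O(m/\sqrt n)$, we have $|x-u|\le1/m$. The nodes used for $P(x)$ then lie within $(s+1)/m$ of $u$. Interpolation at these nodes reproduces polynomials of degree less than $s$, and its norm depends only on $s$. Consequently
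$$|P(x)-y|\lesssim m^{-\alpha}+\sum_{j:\,|j/m-u|\le(s+1)/m}|\zeta(j/m)-\zeta(u)|.$$
By (14), the right side has expectation $O(1/r)$. Markov's inequality finishes the proof. ∎

**Conclusion.** We may assume $\varepsilon<1$. Take $m=\lfloor n^{1/\max(1+\alpha,\,2\alpha-1)}\rfloor$. Then
$$m=o(\sqrt n),\qquad \sqrt{nm^{1-\alpha}}+m\lesssim np_n.$$
Apply Lemma 2 to each arc of $C_s$, exchanging the coordinates when necessary. Let $T$ be the list of the resulting tubes.

Choose $b$, depending on $\varepsilon$, so that $E\{k-N_1(T)\}\le\varepsilon^2np/16$ for large $n$. The tube widths give $\mu(T)\lesssim bnm^{-\alpha}$, which is below $n/\log n$ for large $n$.

By the Markov and Chebyshev inequalities, each of the following fails with probability at most $\varepsilon/4$:
$$k-N_1(T)\le\varepsilon np/4,\qquad H(T)\le K_\varepsilon m,\qquad|k-np|\le\varepsilon np/4+4/\varepsilon^2.$$
Here $K_\varepsilon$ also depends on $\varepsilon$. Substituting these bounds into (12) and (13), and using $\delta=k/\sqrt{\log n}$, proves (5).

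For the oracle version, $N_0(T)$ is binomial given $k$, with mean $\mu_0=(1-k/n)\mu\in[\mu-\delta,\mu]$. Bernstein's inequality gives (10), and so (12) and (13) hold again. In Lemma 2 we now have $x=u$ and $\zeta=0$, so the condition $m^{2\alpha-1}\le n$ is not needed. Taking $m=\lfloor n^{1/(1+\alpha)}\rfloor$ gives the rate $p_n^\circ$. ∎

### 4.3 Proof of Theorem 3

**Lower bound.** Draw $h_1,\dots,h_{d-1}$ independently from the prior of Theorem 1(b). Given a uniform last coordinate $V$, draw the other coordinates independently from the conditional laws of $C_{h_1},\dots,C_{h_{d-1}}$. This defines a copula on $2^{d-1}$ arcs.

By (8), $\lambda_S\le(Kp)^q\prod\sigma_i^{-(d-1)}$ for $|S|=q$. Apply Lemma 1 with $\gamma=1/\{(d-1)\alpha\}$. The integral in (9) is unchanged, and $np^{1+\gamma}=(p/p_{n,d})^{1+\gamma}$. The conclusion follows as before.

**Upper bound.** A $d$-dimensional tube consists of a base coordinate and, for each other coordinate, a bivariate tube over the base. It is the set of points that satisfy all $d-1$ constraints. Give it description length $\log d$ plus the sum of the $d-1$ bivariate lengths. Then (3) still holds for lists of such tubes.

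Let $|T|$ be the number of grid points in $T$. Put $\mu(T)=n^{1-d}|T|$ and $M=(4e)^{d-1}$, and define
$$\hat p=\frac1n\max_T\,[N(T)-2M\mu(T)-2H(T)]_+.$$

For $p\le1/2$ there are $n_0\ge n/4$ noise points with probability tending to one, uniformly in $p$. Given the signal ranks, the noise points are described by $d-1$ independent uniform matchings. Any $j\le n_0$ specified grid points are thus all noise rank points with probability at most
$$\{n_0(n_0-1)\cdots(n_0-j+1)\}^{1-d}\le(e/n_0)^{j(d-1)}.$$
It follows that, conditionally,
$$E\,2^{N_0(T)}=\sum_jE\binom{N_0(T)}j\le\exp\{M\mu(T)\}.$$
By Markov's inequality and (3), with conditional probability at least $1-1/n$ we have $N_0(T)\le2M\mu(T)+2H(T)$ for all $T$. On this event, for every $T$,
$$N_1(T)-2M\mu(T)-2H(T)\le n\hat p\le k.$$
In particular $\hat p=0$ on this event under $P_0$.

Take $m=\lfloor n^{1/\{1+(d-1)\alpha\}}\rfloor$. Since $d\ge3$, both conditions of Lemma 2 hold. Apply that lemma to each of the $d-1$ coordinate functions of each arc. The resulting region has
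$$\mu(T)\lesssim b^{d-1}nm^{-(d-1)\alpha}\lesssim b^{d-1}m,$$
and $m\le np_{n,d}$. The conclusion of Section 4.2 now gives (5). ∎

## 5. DISCUSSIONS AND CONCLUSIONS

Robust-equitability can be achieved by a statistic, with vanishing relative error, for proportions of larger order than $p_n$. Below that order, no weakly-equitable statistic can separate all relationships in the class from independence.

The limit also quantifies the price of monotone invariance. With known marginals, the number of signal points needed is $n^{1/(1+\alpha)}$, whose exponent tends to zero as the relationship becomes smoother. With ranks it is $n^{\alpha/(4\alpha-2)}$ for $\alpha\ge2$, whose exponent stays above $1/4$. One unknown marginal is enough to cause this loss.

Several questions remain. We have determined orders and not sharp constants. The oracle lower bounds are proved only for non-integer $\alpha$, although the inclusions between the classes give the same exponents at the integers. We have not treated $\alpha\le1$, or surfaces $Y=f(X_1,\dots,X_{d-1})$. Finally, the estimator (4) was designed to attain the limit, and we have not studied its computation or its behaviour in small samples.

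## REFERENCES

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 1726–1757.

Arias-Castro, E., Castro, R. M., Tánczos, E. and Wang, M. (2018). Distribution-free detection of structured anomalies: permutation and rank-based scans. *J. Amer. Statist. Assoc.* 113, 789–801.

Arias-Castro, E., Donoho, D. L. and Huo, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.* 34, 326–349.

Arias-Castro, E., Efros, B. and Levi, O. (2010). Networks of polynomial pieces with application to the analysis of point clouds and images. *J. Approx. Theory* 162, 94–130.

Arias-Castro, E., Huang, R. and Verzelen, N. (2020). Detection of sparse positive dependence. *Electron. J. Stat.* 14, 702–730.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37, 1034–1054.

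Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23, 69–94.

Birkner, M. (2004). A condition for weak disorder for directed polymers in random environment. *Electron. Commun. Probab.* 9, 22–25.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 305–321.

Derrida, B., Giacomin, G., Lacoin, H. and Toninelli, F. L. (2009). Fractional moment bounds and disorder relevance for pinning models. *Comm. Math. Phys.* 287, 867–887.

Ding, A. A., Dy, J. G., Li, Y. and Chang, Y. (2017). A robust-equitable measure for feature ranking and selection. *J. Mach. Learn. Res.* 18(71), 1–46.

Ding, A. A. and Li, Y. (2013). Copula correlation: an equitable dependence measure and extension of Pearson's correlation. arXiv:1312.7214.

Kinney, J. B. and Atwal, G. S. (2014). Equitability, mutual information, and the maximal information coefficient. *Proc. Natl. Acad. Sci. USA* 111, 3354–3359.

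Miller, J. and Peres, Y. (2012). Uniformity of the uncovered set of random walk and cutoff for lamplighter chains. *Ann. Probab.* 40, 535–577.

Reshef, D. N. et al. (2011). Detecting novel associations in large data sets. *Science* 334, 1518–1524.
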